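\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}

\title{Rank-Deficient Solutions of Generic Sum-of-Squares\\ Matrix Programs Have Real Spectral Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A real polynomial Gram matrix of rank $d$ need not equal $X(t)^TX(t)$ for a real polynomial matrix $X$ with $d$ rows. We ask whether such Gramians are ever returned by a semidefinite program with noisy data. We prove that whenever the projection of a Gaussian polynomial matrix onto the cone of sums of squares is rank deficient, it almost surely has a real spectral factor, unique up to a constant orthogonal matrix. Conditioned on a deficient rank $d$, its law has the same null sets as that of $X^TX$ for a Gaussian $X$ with $d$ rows. This holds for every size, degree and number of variables. Existence and uniqueness persist for smooth objectives and linear constraints with generic linear term and right-hand side, and for analytic trajectory models. If the constraint is replaced by pointwise positivity, either on an interval or in two variables, rank-deficient solutions without a real polynomial factor can have positive probability.
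\end{abstract}

\section{Introduction}

Matrix spectral factorization goes back to prediction theory \cite{WM}. In one variable, a positive semidefinite polynomial matrix of rank $d$ always has a complex polynomial factor with $d$ rows. Over the reals one more row may be needed, and one more is enough \cite{BPSV,HS}. In several variables there may be no polynomial factor at all \cite{Choi}. Tabaghi and Dokmani\'c \cite{TD} studied the real $N\times N$ Gramians of rank $d$ in one variable that have no real factor with $d$ rows. They conjectured that for $N>d+1$ these have measure zero among all Gramians of rank $d$.

Their interest came from the localization of moving points \cite{TDV}. There one fits a Gramian to measured distances by a semidefinite relaxation, and then factors it to obtain trajectories. Section IV-A of \cite{TDV} asks whether the \emph{rank-constrained} fit can produce a Gramian that belongs to no real trajectory, and rules this out for noiseless data with a unique solution.

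In this paper we ask which rank-deficient Gramians the \emph{convex} program returns when its data are noisy. The conjecture of \cite{TD} does not decide this, because the outputs of a convex program concentrate on sets of low dimension. We determine the law of the rank-deficient outputs up to equivalence: it is the law of the Gramian of a random real trajectory (Theorem~\ref{thm:main}). No gap between $N$ and $d$ is needed beyond $N>d$. The idea is that near a generic output, the outputs form a manifold that is tangent to every first-order perturbation of a factor. The kernel of the Gramian must follow all these perturbations, and this forces the column space of the factor to be independent of $t$. We also treat weighted sums of squares and analytic trajectories, and show that the cone of pointwise positive matrices behaves differently in two variables.

The classical results on ranks in semidefinite programming either assume generic constraint matrices \cite{AHO} or bound the rank in terms of the number of constraints \cite{Pataki}. They do not relate the number of squares to the pointwise rank of a polynomial matrix. The convex geometry that we use is known: it is a form of generic partial smoothness \cite{BDL}, closely related to the patches of \cite{PSW}. Projection onto cones of sums of squares, and their normal cones, are studied in \cite{BSVZ}. Normal cones are linked to uniqueness of the Gram matrix of a scalar sum of squares in \cite{TB}.

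\subsection{Notation}

Fix $m,P,N\ge1$. Let $\cR=\R[t_0,\dots,t_m]$ and let $\cR_k$ be the space of forms of degree $k$. Setting $t_0=1$ identifies $\cR_k$ with the polynomials of degree at most $k$ in $m$ variables. Let $\cV$ be the space of symmetric $N\times N$ matrices with entries in $\cR_{2P}$, with an arbitrary inner product, and put $n=\dim\cV$. The rank of a matrix function is its largest pointwise rank. The cone of Gramians, or sums of squares, is
\[
\Sigma=\{X^TX:\ X\in\cR_P^{r\times N},\ r\ge0\}.
\]
A \emph{real spectral factor} of $G$ is such an $X$ with $X^TX=G$ and exactly $\rank G$ rows.

For a closed convex cone $K\subset\cV$, we write $\pi_K$ for the nearest-point map and
\[
\cN_K(G)=\{Y:\ \langle Y,G'-G\rangle\le0\text{ for all }G'\in K\}
\]
for the normal cone at $G\in K$. Thus $\pi_K^{-1}(G)=G+\cN_K(G)$. A statement holds for \emph{generic} $Z\in\cV$ if it holds outside a semialgebraic set of dimension less than $n$. Probabilities refer to a standard Gaussian $Z$; any everywhere positive density gives the same results. Two measures are \emph{equivalent} if they have the same null sets. Finally, $\mu_\rho$ is $\rho$-dimensional Hausdorff measure.

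\section{Spectral factors and generic data}

We first collect some known facts. The first two give context, and the last two enter the proofs.

\begin{itemize}
\item Fact 1: For $m=1$, the cone $\Sigma$ consists of all $G\in\cV$ that are positive semidefinite on $\R$. A nonsingular $G\in\Sigma$ then has a real spectral factor exactly when $\det G$ is a square \cite{HS,GW}.
\item Fact 2: For $m=1$, a matrix $G\in\cV$ is positive semidefinite on $[-1,1]$ exactly when $G=X_0^TX_0+(1-t^2)X_1^TX_1$ with $\deg X_0\le P$ and $\deg X_1\le P-1$ \cite{DS}.
\item Fact 3: A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on $\R^n$ is smooth, with differential of locally constant rank, on a dense open semialgebraic set. The complement of such a set has dimension less than $n$ \cite{BCR,vdD}.
\item Fact 4: Let $f$ be smooth on an open set $\Omega$, with differential of constant rank $\rho$. For a Borel set $B$, the set $f^{-1}(B)$ is Lebesgue null if and only if $\mu_\rho(B\cap f(\Omega))=0$; this follows from the constant rank theorem and Fubini's theorem. If instead $f:\R^n\to\R^n$ is Lipschitz, $A$ is Lebesgue null and $0\le\rho\le n$, then $\mu_{n-\rho}(A\cap f^{-1}(y))=0$ for $\mu_\rho$-almost all $y$ \cite[2.10.25]{Federer}.
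\end{itemize}

The uniqueness of complex factors stated in \cite{TD} needs a further hypothesis in general, since $t+i$ and $t-i$ are both factors of $t^2+1$. We do not use it. For generic rank-deficient outputs it will be part of our conclusion.

\subsection{Differences between typical and computed Gramians}

Take $m=1$, $N=2$ and $d=1$. The Gramians of rank one are $s\,yy^T$, where $s\ge0$ is a form of degree $2k$ and $y$ is a pair of coprime forms of degree $P-k$. For every $k\in\{0,\dots,P\}$ this family has dimension
\[
(2k+1)+2(P-k+1)-1=2P+2 .
\]
A real spectral factor exists only if $s$ is a square. So almost every member of $P$ of these $P+1$ equally large families has none.

The set of matrices $X^TX$ with a one-row $X$ is closed. Hence, for all data $Z$ close to a Gramian outside this set, a nearest Gramian \emph{of rank at most one} also lies outside it. The rank-constrained fit therefore fails with positive probability. We will see that the convex fit, when it has rank one, almost surely lies in the family $k=0$.

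\section{Main results}

We begin with the program
\[
\text{minimize}\quad\|G-Z\|^2\qquad\text{subject to}\quad G\in\Sigma .
\]

\begin{theorem}\label{thm:main}
Let $\hat G=\pi_\Sigma(Z)$ and $0\le d<N$.
\begin{enumerate}
\item[(a)] For generic $Z$, if $\rank\hat G=d$, then $\hat G$ has a real spectral factor $X$. Moreover, every real or complex polynomial matrix $Y$ with $Y^HY=\hat G$, with any number of rows, equals $UX$ for a constant $U$ with $U^HU=I$.
\item[(b)] The event $\rank\hat G=d$ has positive probability. Conditioned on it, the law of $\hat G$ is equivalent to the law of $X^TX$, where $X\in\cR_P^{d\times N}$ has independent standard Gaussian coefficients.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. By (a), the constant positive semidefinite matrix that represents $\hat G$ in the semidefinite program is unique and has rank exactly $d$. By (b), any property of $X^TX$ that holds for almost every real trajectory $X$ holds almost surely for the output. For instance, $\hat G$ has rank $d$ at any time fixed in advance. For $m=1$ this puts $\hat G$ in the set $\mathcal G_R$ of \cite{TD}, where the block-Toeplitz parameter $W$ vanishes.

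The particular objective is not important.

\begin{corollary}\label{cor:programs}
Fix a $C^2$ function $f:\cV\to\R$ and a surjective linear map $\mathcal A:\cV\to\R^k$, $k\ge0$. For Lebesgue-almost every $(b,C)\in\R^k\times\cV$, every rank-deficient local minimizer of
\[
\text{minimize}\quad f(G)+\langle C,G\rangle\qquad\text{subject to}\quad\mathcal AG=b,\quad G\in\Sigma
\]
has a real spectral factor, unique in the sense of Theorem~\ref{thm:main}(a).
\end{corollary}

\begin{proof}
Write $\pi=\pi_\Sigma$, and let $B$ be the set of rank-deficient Gramians for which the conclusion fails. By Theorem~\ref{thm:main}, $\pi^{-1}(B)$ is null. The boundary of the convex set $\mathcal A(\Sigma)$ is null, so we may assume that $b$ is interior to it. Then the affine constraint meets the relative interior of $\Sigma$, and a local minimizer satisfies
\[
-\nabla f(G)-C=Y+\mathcal A^*y\qquad\text{for some }Y\in\cN_\Sigma(G),\ y\in\R^k
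\]
\cite[Theorem 6.6, Corollary 23.8.1]{Rock}. With $Z=G+Y$ we have $G=\pi(Z)$ and
\[
(b,C)=\big(\mathcal A\pi(Z),\ \pi(Z)-Z-\nabla f(\pi(Z))-\mathcal A^*y\big).
\]
The right side is a locally Lipschitz function of $(Z,y)$ between spaces of equal dimension. It therefore maps the null set $\pi^{-1}(B)\times\R^k$ to a null set.
\end{proof}

\begin{remark}
Consider least squares $\|\mathcal MG-z\|^2$ with a fixed $C^2$ regularizer, such as a multiple of a trace. If the linear map $\mathcal M$ is injective and $z$ has a density, then $C=-2\mathcal M^*z$ has a density, and the corollary applies. This covers the case in which all squared distances between $N+1$ moving points are measured at $2P+1$ or more times, with $G$ the Gramian of positions relative to one of the points. If $\mathcal M$ is not injective, it is enough to add an arbitrarily small random linear term with a density. In both cases the constraint $G\in\Sigma$ must be imposed exactly; the sampled constraint used in the algorithm of \cite{TDV} is not covered.
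\end{remark}

One may wish to impose positivity only on a region. Let $g_0=1,g_1,\dots,g_s$ be pairwise non-proportional forms of degrees $2\kappa_j\le2P$ that are all positive at some common point. Let $\Sigma_g$ be the cone of matrices
\begin{equation}\label{eq:rep}
q(X)=\sum_{j=0}^s g_jX_j^TX_j,\qquad X_j\in\cR_{P-\kappa_j}^{d_j\times N},\quad d_j\ge0.
\end{equation}
We call $X=(X_0,\dots,X_s)$ a representation of \emph{type} $\mathbf d=(d_0,\dots,d_s)$ and write $|\mathbf d|=\sum d_j$. Let $\omega_{\mathbf d}$ be the law of $q(X)$ for an $X$ of type $\mathbf d$ with independent standard Gaussian coefficients.

\begin{theorem}\label{thm:weights}
Let $\hat G=\pi_{\Sigma_g}(Z)$.
\begin{enumerate}
\item[(a)] For generic $Z$, if $\rank\hat G=d<N$, then $\hat G$ has a representation $X$ with $|\mathbf d|=d$. Every other representation is $(U_jX_j)_j$ with constant $U_j$ and $U_j^TU_j=I$. In particular $\mathbf d$ is determined by $\hat G$; we call it the type of $\hat G$.
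\item[(b)] The law of $\hat G$, restricted to the event that it has type $\mathbf d$, is absolutely continuous with respect to $\omega_{\mathbf d}$.
\item[(c)] Suppose that $s=0$, or that $m=s=1$ and $g_1=t_0^2-t_1^2$. Then every type with $|\mathbf d|<N$ has positive probability, and the two measures in (b) are equivalent.
\end{enumerate}
\end{theorem}

By Fact 2, this describes the fit under the constraint $G(t)\succeq0$ on $[-1,1]$. An output of rank $d<N$ almost surely comes from a motion in $\R^d$, each of whose coordinates is a polynomial or $\sqrt{1-t^2}$ times a polynomial. For $d\ge1$, coordinates of the second kind occur with positive probability. The output then fails to be positive semidefinite outside the interval, so it has no polynomial spectral factor.

Existence and uniqueness of the real factor do not depend on the polynomial model. The next theorem, proved in Appendix~\ref{app:analytic}, covers the bandlimited trajectories of \cite{TDV}, sums of sinusoids or exponentials with arbitrary fixed frequencies, and sparse polynomials whose supports differ from point to point.

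\begin{theorem}\label{thm:analytic}
Let $T$ be a connected real analytic manifold. Let $\cL$ be a finite-dimensional space of analytic maps $T\to\R^N$ whose values at some point span $\R^N$. Let $\Sigma_\cL$ be the cone of all $X^TX$ with rows of $X$ in $\cL$, and give its span $\cV_\cL$ any inner product. For generic $Z\in\cV_\cL$, if $\pi_{\Sigma_\cL}(Z)$ has rank $d<N$, then it equals $X^TX$ for a matrix $X$ with $d$ rows in $\cL$. This $X$ is unique up to a constant orthogonal left factor.
\end{theorem}

\section{Pointwise positivity in several variables}

Let $\cP\supset\Sigma$ be the cone of all $G\in\cV$ with $G(t)\succeq0$ for every real $t$. For $m=1$ the two cones coincide, so it is natural to ask whether Theorem~\ref{thm:main}(a) holds for $\cP$ in general. The answer depends on the rank.

\begin{theorem}\label{thm:pointwise}
\begin{enumerate}
\item[(a)] Let $N\ge2$. For generic $Z$, if $\pi_\cP(Z)$ has rank one, then it has a real spectral factor.
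\item[(b)] Let $m=P=2$ and $N\ge4$. With positive probability, $\pi_\cP(Z)$ has rank three and does not belong to $\Sigma$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:pointwise}. The matrices in (b) come from determinants of quaternionic matrices. The use of quaternions was suggested by Parimala's positive definite quadratic spaces over $\R[x,y]$ that are not extended from $\R$ \cite{Parimala}. A related quaternionic quartic is shown to be an extreme nonnegative form in \cite{NS}. We do not know whether (a) holds in rank two.

\section{Conclusion}

Rank-deficient Gramians without real spectral factors can be plentiful, but a sum-of-squares program with generic data does not return them. For the projection problem, the rank-deficient outputs are distributed like Gramians of random real trajectories, up to equivalence of measures. Our results say that each deficient rank has positive probability, and they do not estimate it. Such estimates, in terms of the noise level and the regularizer, would be the next step for localization.

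\appendix

\section{Key technical lemmas}

The cones $\Sigma_g$ and $\Sigma_\cL$ are linear images of products of positive semidefinite cones, under maps that send no nonzero element of these products to zero. They are therefore closed and semialgebraic. So is $\cP$.

Let $K\subset\cV$ be any closed convex semialgebraic cone, and write $\pi=\pi_K$ and $\cN=\cN_K$. If $\gamma$ is a smooth map from an open set into $K$ and $Y\in\cN(\gamma(\theta))$, then $\langle Y,\gamma(\cdot)\rangle$ has a maximum at $\theta$. Hence
\begin{equation}\label{eq:tangent}
\im d\gamma_\theta\subset\cN(\gamma(\theta))^\perp .
\end{equation}
If all members of $K$ are positive semidefinite at a real point $t$ and $G(t)w=0$, then the functional $H\mapsto-w^TH(t)w$ lies in $\cN(G)$. For such $t$,
\begin{equation}\label{eq:eval}
G(t)w=0,\quad H\in\cN(G)^\perp\quad\Longrightarrow\quad w^TH(t)w=0 .
\end{equation}

\begin{lemma}\label{lem:key}
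There is a dense open semialgebraic set $\Omega\subset\cV$ on which $\pi$ is smooth, $\rank\pi(Z)$ and $\rank d\pi_Z$ are locally constant, and the following hold with $G=\pi(Z)$.
\begin{enumerate}
\item[(i)] $\im d\pi_Z=\cN(G)^\perp$.
\item[(ii)] If $\rank G<N$, there is $v\in\cR^N$, with entries having greatest common divisor one, such that $Gv=0$ and $Hv\in G\cR^N$ for all $H\in\cN(G)^\perp$.
\end{enumerate}
Everything except (ii) also holds for cones in $\cV_\cL$.
\end{lemma}

\begin{proof}
If $\rank G<N$, Cramer's rule and division by a greatest common divisor give a kernel vector of degree at most $2PN$ whose entries have no common factor. These conditions on $(G,v)$ are semialgebraic. By Fact 3 we can select such a vector $v(Z)$ for $G=\pi(Z)$ semialgebraically; put $v(Z)=0$ when the rank is $N$. The conditions $\rank G\le d$ are algebraic, in $\cV$ as well as in $\cV_\cL$. Fact 3 now gives $\Omega$ on which $\pi$ and $v$ are smooth and both ranks are locally constant.

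Let $Z\in\Omega$ and $\rho=\rank d\pi_Z$. Near $Z$ the fiber $G+\cN(G)$ is a manifold of dimension $n-\rho$. A convex set has the same dimension near each of its points, so $\dim\cN(G)^\perp=\rho$. Together with \eqref{eq:tangent} this proves (i).

For (ii), choose a direction in which the derivative of $\pi$ is $H$. Differentiating $\pi(Z)v(Z)=0$ in this direction gives $Hv=-G\dot v$ with $\dot v\in\cR^N$.
\end{proof}

The second lemma shows that a given family of matrices is actually returned.

\begin{lemma}\label{lem:converse}
Let $\gamma:\R^p\to K$ be a polynomial map with $\cN(\gamma(\theta))^\perp\subset\im d\gamma_\theta$ for all $\theta$ outside a proper algebraic subset. Then the law of $\gamma(\theta)$, for standard Gaussian $\theta$, is absolutely continuous with respect to the law of $\pi(Z)$.
\end{lemma}

\begin{proof}
Let $\Theta$ be a nonempty Zariski open set on which the hypothesis holds and $d\gamma$ has constant rank $\rho$. By \eqref{eq:tangent}, for $G\in\gamma(\Theta)$ the convex set $\pi^{-1}(G)$ has dimension $n-\rho$, and so has positive $\mu_{n-\rho}$-measure. Suppose that $\pi^{-1}(B)$ is null. Since $\pi$ is Lipschitz, the second half of Fact 4 gives $\mu_\rho(B\cap\gamma(\Theta))=0$. By the first half, $\gamma^{-1}(B)$ is null.
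\end{proof}

\section{Proof of Theorems \ref{thm:main} and \ref{thm:weights}}\label{app:main}

Theorem~\ref{thm:main} is the case $s=0$ of Theorem~\ref{thm:weights}, apart from the claim about complex factors. For that claim, let $Y=R+iQ$. Then $\hat G=R^TR+Q^TQ$, so $R$ and $Q$ have degree at most $P$ and, by the real case, are constant left multiples of $X$. Thus $Y=UX$ and $X^T(U^HU-I)X=0$. Since $X$ has full row rank, $U^HU=I$.

We now prove Theorem~\ref{thm:weights}. Stack the blocks $X_j$ into one matrix $X$ and let $D=\diag(g_0I,\dots,g_sI)$, so that $q(X)=X^TDX$. Call a square block matrix $A$ of rational functions \emph{graded} if its block $A_{ij}$ is homogeneous of degree $\kappa_j-\kappa_i$. We will use the following observation twice.

\begin{quote}
$(*)$ If $A$ is graded and polynomial, and $DA$ is symmetric or skew-symmetric, then $A$ is constant and block diagonal.
\end{quote}

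Indeed, $g_iA_{ij}=\pm g_jA_{ji}^T$. If $\kappa_i\ne\kappa_j$, one of the two blocks has negative degree, so both vanish. If $\kappa_i=\kappa_j$, both are constant, and for $i\ne j$ they vanish because $g_i$ and $g_j$ are not proportional.

\subsection*{Part (a)}

Take $Z\in\Omega$ and $v$ as in Lemma~\ref{lem:key} for $K=\Sigma_g$, with $G=\pi(Z)$ of rank $d<N$. Let $X$ be \emph{any} representation of $G$. On the nonempty open set where $D\succ0$, the matrices $G(t)$ and $X(t)$ have the same kernel. Hence $\rank X=d$ and $Xv=0$. The case $d=0$ is now trivial. Otherwise let $F$ consist of $d$ columns of $X$ that are independent over the field of rational functions, and put
\[
\Pi=F(F^TDF)^{-1}F^TD .
\]
This matrix is graded and has rank $d$. The product $D\Pi$ is symmetric, $\Pi X=X$, and $\Pi y=0$ whenever $X^TDy=0$.

Let $\dot X$ be any matrix of the same type as $X$. By \eqref{eq:tangent},
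\[
H=X^TD\dot X+\dot X^TDX\in\cN(G)^\perp .
\]
Lemma~\ref{lem:key}(ii) gives $z\in\cR^N$ with $Hv=Gz$. As $Xv=0$, this reads $X^TD(\dot Xv-Xz)=0$, and therefore
\[
\Pi\dot Xv=Xz .
\]
Choose $\dot X$ with a single nonzero entry $h\in\cR_{P-\kappa_j}$, in column $k$ and in a row $a$ of block $j$. We obtain
\[
hv_k\,\Pi e_a\in X\cR^N\qquad\text{for all }h\text{ and }k.
\]
The polynomials $hv_k$ have greatest common divisor one. Since $\cR$ is factorial, it follows that for every rational matrix $A$,
\begin{equation}\label{eq:poly}
AX\text{ is polynomial}\quad\Longrightarrow\quad A\Pi\text{ is polynomial}.
\end{equation}

Taking $A=I$ shows that $\Pi$ is polynomial. By $(*)$ it is constant and block diagonal. Let $L_j$ be the real span of the rows of $X_j$. From $X_j=\Pi_{jj}X_j$ we get $\sum\dim L_j\le\rank\Pi=d$. The opposite inequality holds because $\rank X=d$. Thus
\begin{equation}\label{eq:count}
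\sum_j\dim L_j=d\qquad\text{for every representation of }G.
\end{equation}
Multiplying each block by a constant orthogonal matrix and deleting zero rows, we obtain a representation with $d$ rows in total. From now on $X$ denotes this representation.

If $Y$ is another one, stack $X_j/\sqrt2$ on $Y_j/\sqrt2$ for each $j$. This is again a representation of $G$, so by \eqref{eq:count} the rows of $Y_j$ lie in $L_j$. Hence $Y_j=U_jX_j$ with constant $U_j$, and
\[
X^T\diag\big(g_j(U_j^TU_j-I)\big)X=0 .
\]
Since $X$ has full row rank, $U_j^TU_j=I$.

\subsection*{Part (b)}

Let $\mathcal X$ be the vector space of matrices of type $\mathbf d$, and put
\[
\rho=\dim\mathcal X-\sum_j\binom{d_j}{2}.
\]
At every $X\in\mathcal X$ of full row rank, $\ker dq_X$ contains $AX$ for all constant block diagonal skew-symmetric $A$. So $\rank dq_X\le\rho$. Let $\mathcal X'$ be the Zariski open set of $X$ of full row rank at which equality holds.

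We claim that the representation $X$ found in (a) lies in $\mathcal X'$. Suppose that $X^TD\dot X+\dot X^TDX=0$. If $Xy=0$ for a rational vector $y$, then $X^TD\dot Xy=0$, and so $\dot Xy=0$. Hence $\dot X=AX$ for a rational matrix $A$. Solving for $A$ from $d$ independent columns shows that it is graded. Also $X^T(DA+A^TD)X=0$, so $DA$ is skew-symmetric. For this $X$ we have $\Pi=I$, so $A$ is polynomial by \eqref{eq:poly}. By $(*)$ it is constant and block diagonal, with skew-symmetric blocks. This proves the claim.

The type is a semialgebraic function of $Z$. After shrinking $\Omega$, we may assume that the set $\Omega_{\mathbf d}\subset\Omega$ of data with output of type $\mathbf d$ is open. If it is empty there is nothing to prove. Otherwise $\mathcal X'$ is nonempty, and so has full measure in $\mathcal X$. On $\Omega_{\mathbf d}$, Lemma~\ref{lem:key}(i) and \eqref{eq:tangent} give $\im d\pi_Z\supset\im dq_X$. Moreover $\pi(\Omega_{\mathbf d})$ lies in the $\rho$-dimensional set $q(\mathcal X')$. Hence
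\begin{equation}\label{eq:rankpi}
\rank d\pi_Z=\rho\qquad(Z\in\Omega_{\mathbf d}).
\end{equation}
If $\omega_{\mathbf d}(B)=0$, then Fact 4 applied to $q$ gives $\mu_\rho(B\cap q(\mathcal X'))=0$. Fact 4 applied to $\pi$ shows that $\pi^{-1}(B)\cap\Omega_{\mathbf d}$ is null.

\subsection*{Part (c)}

Let $d=|\mathbf d|<N$. The measure $\omega_{\mathbf d}$ is carried by the matrices $q(X)$ with $X\in\mathcal X$ of full row rank, and by (a) a generic output of this form has type $\mathbf d$. By Lemma~\ref{lem:converse}, it therefore suffices to show that for general $X\in\mathcal X$, every $H\in\cN(q(X))^\perp$ lies in $\im dq_X$.

Consider the complex subscheme
\[
\Gamma=\{(t,w):X(t)w=0\}\subset\PP^m\times\PP^{N-1}.
\]
It is smooth and irreducible of codimension $d$. For $s=0$ this is Bertini's theorem, because the equations are general very ample divisors and $\dim\Gamma\ge m\ge1$. For the interval, matrices of rank less than $d$ have codimension $N-d+1\ge2$. A general $X$ thus has rank $d$ everywhere on $\PP^1$, and $\Gamma$ is a projective bundle.

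The variety $\Gamma$ has real points over every real $t$. A nonempty open set of real points of a smooth irreducible real variety is Zariski dense. By \eqref{eq:eval}, applied where $D\succ0$, the form $w^THw$ of bidegree $(2P,2)$ vanishes on $\Gamma$.

Twist the Koszul resolution of the ideal sheaf of $\Gamma$ by $\cO(2P,2)$. Its $k$-th term, $1\le k\le d$, is a sum of line bundles $\cO(a,2-k)$. For $k=2$ we have $a=\kappa_i+\kappa_j\ge0$, so $H^1$ vanishes. For $3\le k\le d$ we have $-N<2-k<0$, so all cohomology vanishes. Hence every section of the twisted ideal sheaf lifts to the first term:
\begin{equation}\label{eq:koszul}
w^THw=\sum_j(X_jw)^T(V_jw),\qquad V_j\in\cR_{P+\kappa_j}^{d_j\times N}.
\end{equation}
Here we took real parts to make the $V_j$ real. For $s=0$, this says that $H=dq_X(V_0/2)$.

For the interval we must make $V_1$ divisible by $g_1$. Let $\tau=(1,\pm1)$ and $E=\ker X_0(\tau)$, which is the kernel of $q(X)(\tau)$. By \eqref{eq:eval} and \eqref{eq:koszul},
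\[
(X_1(\tau)w)^TV_1(\tau)w=0\qquad(w\in E).
\]
The matrix $X_1(\tau)$ maps $E$ onto $\R^{d_1}$. Polarizing the last identity shows that $V_1(\tau)$ vanishes on $E\cap\ker X_1(\tau)$, and then that $V_1(\tau)=A_\tau X_1(\tau)$ on $E$ with $A_\tau$ skew-symmetric. Therefore
\[
V_1(\tau)=A_\tau X_1(\tau)+B_\tau X_0(\tau)
\]
for some matrix $B_\tau$. Choose a skew-symmetric matrix $A$ of quadratic forms and a matrix $B$ of linear forms with these values at both endpoints. Replacing $(V_0,V_1)$ by
\[
(V_0+B^TX_1,\ V_1-AX_1-BX_0)
\]
preserves \eqref{eq:koszul} and makes $V_1$ vanish at both endpoints. Then $V_1/g_1$ has entries in $\cR_{P-1}$, and $H=\frac12dq_X(V_0,V_1/g_1)$. \qed

\section{Proof of Theorem \ref{thm:analytic}}\label{app:analytic}

Unique factorization is no longer available, so we use a second derivative instead. Take $Z\in\Omega$ as in Lemma~\ref{lem:key}, and let $G=\pi(Z)=X^TX$ have rank $d<N$, where $X$ has any number $r$ of rows in $\cL$. By analyticity there is a small coordinate ball $T_0\subset T$ on which $\rank G(t)=d$ and the values of $\cL$ span $\R^N$. On $T_0$, choose an analytic, nowhere vanishing $v$ with $Xv=0$. Let $\Pi(t)$ be the orthogonal projection of $\R^r$ onto the column space of $X(t)$; it is analytic on $T_0$. The space of functions
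\[
\mathcal W=\{v^THv:\ H\in\cV_\cL\}=\operatorname{span}\{(u^Tv)^2:\ u\in\cL\}
\]
is finite dimensional and nonzero.

Fix $c\in\R^r$ and $u\in\cL$, and put $\dot X=cu^T$ and $H=X^T\dot X+\dot X^TX$. By \eqref{eq:tangent} and Lemma~\ref{lem:key}(i), there is a smooth curve
\[
G_\epsilon=G+\epsilon H+\epsilon^2H_2+O(\epsilon^3)
\]
of matrices of rank $d$ in $\cV_\cL$. At a fixed $t\in T_0$, the matrix $G_\epsilon(t)$ has rank exactly $d$ for small $\epsilon$. So $v(t)$ extends to a smooth kernel vector $v+\epsilon v_1+\epsilon^2v_2+O(\epsilon^3)$, and at this $t$,
\[
Gv_1+Hv=0,\qquad Gv_2+Hv_1+H_2v=0 .
\]
The first equation gives $Xv_1=-\Pi\dot Xv$. Multiplying the second by $v^T$ gives
\[
v^TH_2v=-v^THv_1=v_1^TGv_1=\|\Pi\dot Xv\|^2=(c^T\Pi c)\,(u^Tv)^2 .
\]
This holds at every $t\in T_0$, and the left side belongs to $\mathcal W$.

Thus multiplication by $\varphi=c^T\Pi c$ maps $\mathcal W$ to itself. By the Cayley--Hamilton theorem, $\varphi$ satisfies a nonzero polynomial equation with constant coefficients wherever some member of $\mathcal W$ is nonzero. Being analytic, $\varphi$ is constant. Since $c$ was arbitrary, $\Pi$ is a constant matrix of rank $d$. The identity $X=\Pi X$ extends from $T_0$ to $T$, so the rows of $X$ span a real vector space of dimension $d$. This is \eqref{eq:count}, and existence and uniqueness follow from it as before. \qed

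\section{Proof of Theorem \ref{thm:pointwise}}\label{app:pointwise}

\subsection*{Part (a)}

Take $Z\in\Omega$ and $v$ as in Lemma~\ref{lem:key} for $K=\cP$. Write $G=\sigma yy^T$, where $y\in\cR_e^N$ has entries without a common factor and $\sigma$ is a nonnegative form. We show that $\sigma$ is constant.

Otherwise let $\sigma'$ be a nonzero partial derivative of $\sigma$. For $u\in\cR_{e+1}^N$ put $H=\sigma'(yu^T+uy^T)\in\cV$. Since $\sigma'$ vanishes at every real zero of $\sigma$, the form $w^THw$ vanishes at every real zero of $w^TGw$. The evaluations $H\mapsto w^TH(t)w$ with $\|t\|=\|w\|=1$ form a compact set, and all take the value one at $\|t\|^{2P}I$. They therefore generate a closed convex cone, which is the dual of $\cP$. So $-\cN(G)$ is generated by the evaluations at zeros of $w^TGw$, and $H\in\cN(G)^\perp$.

By Lemma~\ref{lem:key}(ii), $Hv=\sigma'(u^Tv)y$ lies in $G\cR^N$. Hence $\sigma$ divides $\sigma'u^Tv$ for every $u$. The polynomials $u^Tv$ have no common factor, so $\sigma$ divides $\sigma'$. This is impossible.

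\subsection*{Part (b)}

\emph{The family.} For a quaternionic $3\times3$ matrix $S$, let $\chi(S)\in\C^{6\times6}$ be obtained by replacing each entry $a+bj$, with $a,b\in\C$, by $\left(\begin{smallmatrix}a&b\\-\bar b&\bar a\end{smallmatrix}\right)$. It is classical that $\chi(S)$ has even rank and $\det\chi(S)\ge0$ \cite{Zhang}. With $J=\chi(jI)$ we have
\[
\overline{\chi(S)}=J\chi(S)J^{-1},\qquad\chi(S^*)=J\chi(S)^TJ^{-1}.
\]
It follows that $S\mapsto\chi(S)J$ identifies the skew-Hermitian matrices, block by block, with a real form of the space of complex symmetric $6\times6$ matrices.

Let $x$ be a real-linear map from $\R^3$ to $\mathbb H^2$, and let $B$ be a real-linear map from $\R^N$ to the skew-Hermitian quaternionic $2\times2$ matrices. The pair $\theta=(x,B)$ has $24+10N$ real parameters. Put
\[
U(t,w)=\chi\begin{pmatrix}B(w)&x(t)\\-x(t)^*&0\end{pmatrix}J
=\begin{pmatrix}\beta(w)&\xi(t)\\\xi(t)^T&0\end{pmatrix},
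\]
where $\beta$ is symmetric of size $4\times4$ and $\xi$ has size $4\times2$. The pairs $(\xi,\beta)$ so obtained are a real form of the space of all complex pairs, and in particular are Zariski dense in it. The determinant of $U$ is a nonnegative real form of bidegree $(4,2)$. Thus
\[
w^TG(t)w=\det U(t,w)
\]
defines a polynomial map $\theta\mapsto G=\gamma(\theta)\in\cP$.

\emph{Its zeros.} Let $\theta$ be general. Let $\Gamma\subset\PP^2\times\PP^{N-1}$ be the scheme defined by the $5\times5$ minors of $U$, with ideal sheaf $\mathcal I$. It is defined over $\R$, because conjugating the coefficients of $U$ gives $JUJ^{-1}$. Since $U$ has even rank at real points, the real points of $\Gamma$ are exactly the real zeros of $\det U$.

The $4\times2$ matrices of rank at most one have codimension three, so $\xi$ has rank two everywhere on $\PP^2$. Locally we can change basis so that $\xi^T=(0\ \ I_2)$. The lower right $4\times4$ block of $U$ is then invertible, and its Schur complement is the restriction of $\beta(w)$ to the plane $\ker\xi(t)^T$. The three entries of this restriction generate $\mathcal I$. Thus $\Gamma$ is the zero scheme of a section of a vector bundle of rank three, and these sections generate the bundle as $\beta$ varies. By Bertini's theorem, $\Gamma$ is smooth of pure codimension three.

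Over each $t$, the fiber of $\Gamma$ is given by three linear equations in $w$, and they are independent for general $t$. For real $t$ the fiber is defined over $\R$, and its real points form the projectivized kernel of $G(t)$. Hence $\rank G=3$, and $\Gamma$ has real points because $N\ge4$.

\emph{The forms vanishing on $\Gamma$.} We use J\'ozefiak's theorem \cite{Joz}: if the ideal $I$ of submaximal minors of a symmetric matrix $U$ over a polynomial ring over $\C$ has codimension three, then
\[
0\to\{\text{skew-symmetric}\}\xrightarrow{A\mapsto AU}\{\text{traceless}\}\xrightarrow{M\mapsto UM+M^TU}\{\text{symmetric}\}\xrightarrow{\dot U\mapsto\operatorname{tr}(\operatorname{adj}(U)\dot U)}I\to0
\]
is exact. The hypothesis holds in $\C[t,w]$, since the loci $t=0$ and $w=0$ have codimension at least three.

The entry $U_{ik}$ has bidegree $\delta_i+\delta_k$, where $\delta_1=\dots=\delta_4=(0,\frac12)$ and $\delta_5=\delta_6=(1,-\frac12)$. Giving the entries of $\dot U$, $M$ and $A$ the bidegrees $\delta_i+\delta_k$, $\delta_k-\delta_i$ and $-\delta_i-\delta_k$, we obtain an exact sequence
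\[
0\to F_2\to F_1\to F_0\to\mathcal I(4,2)\to0
\]
with
\begin{align*}
F_0&=\cO(0,1)^{10}\oplus\cO(1,0)^8\oplus\cO(2,-1)^3,\\
F_1&=\cO^{19}\oplus\cO(1,-1)^8\oplus\cO(-1,1)^8,\\
F_2&=\cO(0,-1)^6\oplus\cO(-1,0)^8\oplus\cO(-2,1).
\end{align*}
Since $N\ge4$, the K\"unneth formula shows that $\cO(a,b)$ never has $H^1$, has $H^2$ only if $a\le-3$ and $b\ge0$, and has $H^3$ only if $a\ge0$. We draw two conclusions.

First, $H^{i+1}(F_i(-4,-2))=0$ for $i=0,1,2$. Hence $H^1(\mathcal I)=0$, so $\Gamma$ is connected. Being smooth, it is irreducible, and its real points are Zariski dense.

Second, $H^1(F_1)=H^2(F_2)=0$, so every section of $\mathcal I(4,2)$ lifts to a section of $F_0$. The sections of $F_0$ are the matrices $\dot U$ of the same shape as $U$, and $\operatorname{tr}(\operatorname{adj}(U)\dot U)$ is the derivative of $\det U$ in the direction $\dot U$. Taking real parts, we see that every real form of bidegree $(4,2)$ vanishing on $\Gamma$ lies in $\im d\gamma_\theta$.

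\emph{Conclusion.} By \eqref{eq:eval} and these two statements, $\cN_\cP(G)^\perp\subset\im d\gamma_\theta$. Let $\mathcal Q$ be the set of matrices of rank three in the image of $\gamma$. Lemma~\ref{lem:converse} shows that $\pi_\cP(Z)\in\mathcal Q$ with positive probability.

If $\pi_\cP(Z)$ belongs to $\Sigma$, then it equals $\pi_\Sigma(Z)$. By \eqref{eq:rankpi}, the differential of $\pi_\Sigma$ has rank $18N-3$ at generic data with output of rank three. But for $N\ge4$,
\[
\dim\mathcal Q\le10N+24<18N-3 .
\]
By Fact 4, the event $\pi_\Sigma(Z)\in\mathcal Q$ has probability zero. Hence $\pi_\cP(Z)\in\mathcal Q\setminus\Sigma$ with positive probability. \qed

\end{document}
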